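# Sensitivity of Regular Estimators from the Cramér–Rao Identity

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of Mukhin's theorem relating the sensitivity of statistical functionals to regular efficient estimation. Gradients in a policy metric are linear images of influence functions, and sensitivity in the information metric is an asymptotic covariance. The original proof of the second statement rests on the convolution theorem. We obtain it from two inner products of root densities and the expansion of a square, without local asymptotic normality or contiguity. A separate short argument recovers the convolution theorem itself.

## 1. Introduction

Empirical researchers often explain a complicated estimator by reporting how it covaries with a simple one. Suppose that estimators of a target $\psi$ and a control $\nu$ satisfy
$$
\sqrt n\begin{pmatrix}\hat\psi_n-\psi(P)\\ \hat\nu_n-\nu(P)\end{pmatrix}\rightsquigarrow N(0,\Sigma),
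\qquad
\Sigma=\begin{bmatrix}\sigma_{\psi\psi}&\sigma_{\psi\nu}\\ \sigma_{\psi\nu}&\sigma_{\nu\nu}\end{bmatrix}. \tag{1}
$$
Gentzkow and Shapiro (2015) [4] proposed two summaries of this limit.

**Definition 1.** The *estimator sensitivity* is $\Lambda=\sigma_{\psi\nu}/\sigma_{\nu\nu}$. The *estimator sufficiency* is $\Delta=\sigma_{\psi\nu}^2/(\sigma_{\psi\psi}\sigma_{\nu\nu})$.

Mukhin (2018) [12] interpreted these numbers geometrically. His main result is the theorem "Relationship between sensitivity and efficiency" with its corollary "Characterization of estimator sensitivity" [12, Section 5]. Together they make three claims:

1. In any regular metric on the model, the derivative of $\psi$ along the gradient of $\nu$ can be computed from influence functions.
2. For regular efficient estimators, $\Lambda$ and $\Delta$ are the sensitivity coefficient and the sufficiency in the information metric.
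3. Knowing $\nu(P)$ lowers the variance bound for $\psi$ by the fraction $\Delta$.

The first claim is linear algebra, and we only trim its proof. The work lies in the other two, which concern estimators with no assumed expansion. For them, [12] develops contiguity, Le Cam's first and third lemmas and local asymptotic normality (LAN), and then proves the convolution theorem by subsequential limits and analytic continuation.

The contribution of this paper is to remove that whole chain. The claims need only the information bound and its case of equality, and both follow from one identity, (8) below. Its proof takes no logarithm of a likelihood, extracts no subsequence, and uses no prior or complex variable. The only limit theorem needed beyond elementary facts about weak convergence is the i.i.d. central limit theorem. The results are known; what we offer is the proof.

The argument draws on two literatures. The first begins with the convolution theorem of Hájek (1970) [6]. Bickel et al. (1993) [1] give the characteristic function proof that [12] follows. Van der Vaart (1998) [15, Chapters 8 and 25] obtains the theorem, and the asymptotic linearity of efficient estimators, from limit experiments. The formalization by Wei et al. (2026) [16] follows his route to the theorem. Janssen and Ostrovski (2013) [8] give a short proof from LAN, the third lemma, bounded completeness and Basu's theorem.

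The second literature works directly with information inequalities. Closest to us are Gill and Levit (1995) [5], who derive the variance bound for regular estimators from the van Trees inequality; see also Brown (1992) [2] and Gassiat and Stoltz (2024) [3]. The inequality alone does not give the joint limit (1), for which we need the case of equality. Klaassen (2023) [9] treats equality in his spread inequality, starting from a Bayesian analogue of our (7), and passes to the limit under LAN. Lenstra (2005) [11] stresses the Pythagorean reading of Cramér–Rao. Our Lemma 9 adapts to growing sample sizes the rule for differentiating the mean of a bounded statistic, due to Ibragimov and Has'minskii (1981) [7] and Pollard (see [3, Lemma 6]). We have not found the resulting proof of the equality case in the literature.

Section 2 describes the idea and Section 3 fixes the setting. Section 4 proves the theorem and its corollary, and Section 5 gives two examples. Section 6 contains the probability. Subsections 6.1 and 6.2 complete the main proof, and the optional Subsection 6.3 proves the convolution theorem.

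## 2. Informal introduction to the proof

This section is motivation only. Let $U_n$ be the normalized error of an estimator. Let $Z_n$ be the normalized sample sum of the functional's influence function, with variance $\sigma^2$. For an unbiased estimator, differentiating the mean in the direction of the influence function gives $EU_nZ_n=\sigma^2$. Hence
$$E(U_n-Z_n)^2=EU_n^2-\sigma^2 .$$
This is the Cramér–Rao inequality with its remainder. An estimator that attains the bound has $U_n=Z_n$, so the covariance of two such estimators is the inner product of the influence functions.

A regular estimator need not have a mean, so we replace $U_n$ by a bounded function $f(U_n)$. Regularity is also only a statement about limits, so we must differentiate after letting $n\to\infty$. Lemma 9 permits this: along a local alternative of size $h$, the error of the first-order expansion stays $O(h^2)$ as $n\to\infty$. Finally we let $f$ approach the identity.

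## 3. Geometry of the model

The setting is that of [12]. The model $M$ is a Banach manifold whose points are probability distributions, and $P\in M$ is fixed. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(P)$, and $L^2_0(P)$ for its mean-zero subspace. The symbol $E$ denotes expectation under $P^n$. For $s\in L_0^2(P)$ put
$$\mathbb G_ns=n^{-1/2}\sum_{j=1}^n s(X_j),\qquad\text{so that}\qquad E(\mathbb G_ns)^2=\|s\|^2 .$$

**3.1 Metric and sensitivity.** A *curve* is a map $[0,\epsilon)\ni t\mapsto P_t\in M$ with $P_0=P$ that has, in a chart, a velocity $v\in T_PM$ at $t=0$. Along every curve, a Hadamard differentiable functional satisfies
$$\varphi(P_t)=\varphi(P)+t\,d\varphi(v)+o(t),$$
with $d\varphi$ continuous and linear.

A *policy metric* $g$ makes $T_PM$, with its given topology, a Hilbert space. The gradient is defined by $d\varphi(v)=g(\nabla\varphi,v)$. The sensitivity, the sensitivity coefficient and the sufficiency are
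$$
\partial_\nu\psi=d\psi(\nabla\nu),\qquad
S=\frac{\partial_\nu\psi}{\partial_\nu\nu},\qquad
R=\frac{(\partial_\nu\psi)^2}{\partial_\psi\psi\;\partial_\nu\nu}.
$$
Whenever a ratio appears, its denominator is assumed nonzero.

**3.2 Scores.** We keep the regularity condition of [12].

**Assumption 2.** The inclusion of $M$ into the space of square roots of measures has a derivative $A$ at $P$. Thus every curve with velocity $v$ has *score* $s=Av$:
$$\int\Big(\sqrt{dP_t}-\sqrt{dP}-\tfrac t2\,s\sqrt{dP}\Big)^2=o(t^2). \tag{2}$$
The map $A$ is a continuous linear bijection, with continuous inverse, from $T_PM$ onto a closed subspace $\mathcal T\subset L^2_0(P)$.

The adjoint $A^*:\mathcal T\to T_PM$ is given by $g(A^*s,v)=\langle s,Av\rangle$. The *information metric* is $g(u,v)=\langle Au,Av\rangle$.

**3.3 Regular estimators.** Let $M'\subset M$ contain $P$, and suppose that the scores of the curves lying in $M'$ form a linear space $\mathcal T'$. Unless stated otherwise, $M'=M$.

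**Definition 3.** The *influence function* of $\varphi$ on $M'$ is the element $\tilde\varphi\in\mathcal T'$, necessarily unique, such that
$$\varphi(P_t)=\varphi(P)+t\langle\tilde\varphi,s\rangle+o(t)$$
along every curve in $M'$, where $s$ is the score of the curve.

**Definition 4.** An estimator $\hat\varphi_n$ is *regular* on $M'$ with limit $L$ if
$$\sqrt n\big(\hat\varphi_n-\varphi(P_{1/\sqrt n})\big)\rightsquigarrow L\quad\text{under }P^n_{1/\sqrt n} \tag{3}$$
along the constant curve and, for each $s\in\mathcal T'$, along at least one curve in $M'$ with score $s$. A regular scalar estimator is *efficient* if $L=N(0,\|\tilde\varphi\|^2)$.

In [12], (3) is required on every regular parametric submodel, and the pair $(\hat\psi_n,\hat\nu_n)$ is assumed jointly regular and efficient. We ask only that each estimator satisfy Definition 4 separately.

## 4. Sensitivity from efficient estimators

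**Theorem 5** (Mukhin). *Let Assumption 2 hold, and let $\psi,\nu:M\to\mathbb R$ be Hadamard differentiable. Then $\psi,\nu$ have influence functions, their gradients are $\nabla\psi=A^*\tilde\psi$ and $\nabla\nu=A^*\tilde\nu$, and*
$$
\partial_\nu\psi=\langle\tilde\psi,AA^*\tilde\nu\rangle,\qquad
S=\frac{\langle\tilde\psi,AA^*\tilde\nu\rangle}{\langle\tilde\nu,AA^*\tilde\nu\rangle}.
$$

In [12], $v$ is identified with $Av$, so $AA^*$ is written $A^*$.

*Proof.* For $\varphi\in\{\psi,\nu\}$, let $\tilde\varphi\in\mathcal T$ be the Riesz representative of $d\varphi\circ A^{-1}$. Then for every $v$,
$$d\varphi(v)=\langle\tilde\varphi,Av\rangle=g(A^*\tilde\varphi,v).$$
The first equality makes $\tilde\varphi$ the influence function, and the second makes $A^*\tilde\varphi$ the gradient. Now take $v=A^*\tilde\nu$. $\square$

**Remark 6.** As in [12], the admissible submodels are the curves of $M$. If the inclusion is Fréchet differentiable, every path that tends to $P$ in $M$ and satisfies (2) is such a curve. Indeed, in a chart centered at $P$ its coordinates obey $\|Ax_t-ts\|=o(|x_t|+t)$. Since $A$ is bounded below, $|x_t|=O(t)$, and therefore $x_t/t\to A^{-1}s$.

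**Corollary 7** (Mukhin). *In the setting of Theorem 5, let $\hat\psi_n$ and $\hat\nu_n$ be regular and efficient.*

*(a) The limit (1) holds, and $\Sigma$ is the Gram matrix of $\tilde\psi,\tilde\nu$.*

*(b) In the information metric, $\partial_\nu\psi=\sigma_{\psi\nu}$, $S=\Lambda$ and $R=\Delta$.*

*(c) On the restricted model $M_\nu=\{P'\in M:\nu(P')=\nu(P)\}$, the influence function of $\psi$ is $\tilde\psi-\Lambda\tilde\nu$. Every regular estimator of $\psi$ on $M_\nu$ has asymptotic variance at least $(1-\Delta)\sigma_{\psi\psi}$, with equality for efficient ones. The corresponding bound on $M$ is $\sigma_{\psi\psi}$.*

*Proof.* (a) By Proposition 10, proved in Section 6, the left side of (1) equals $(\mathbb G_n\tilde\psi,\mathbb G_n\tilde\nu)^T+o_P(1)$. Apply the central limit theorem.

(b) In the information metric $A$ is unitary onto $\mathcal T$, so $AA^*$ is the identity. Compare Theorem 5 with (a).

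(c) The score of a curve in $M_\nu$ is orthogonal to $\tilde\nu$. Conversely, suppose that $\langle\tilde\nu,Av\rangle=d\nu(v)=0$. Choose $w$ with $d\nu(w)=1$, and work in a chart centered at $P$. For small $t$, the function
$$c\mapsto\nu\big(t(v+cw)\big)-\nu(0)$$
is continuous on $[-1,1]$. For each fixed $\delta\in(0,1]$, its values at $\pm\delta$ are $\pm\delta t+o(t)$. It therefore has a zero $c_t$ of least modulus, and $c_t\to0$. The curve $t\mapsto t(v+c_tw)$ lies in $M_\nu$ and has velocity $v$.

The scores of $M_\nu$ thus form the space $\mathcal T\cap\tilde\nu^\perp$. The influence function of $\psi$ on $M_\nu$ is the projection of $\tilde\psi$ onto this space. That projection is $\tilde\psi-\Lambda\tilde\nu$, with squared norm $(1-\Delta)\sigma_{\psi\psi}$. Proposition 10, applied to $M_\nu$ and to $M$, gives the two bounds. $\square$

**Remark 8.** If the pair is jointly regular, the bound in (c) is attained at $P$ by $\hat\psi_n-\Lambda(\hat\nu_n-\nu(P))$. By (9) below, (3) passes from one curve to every curve with the same score. This estimator is therefore regular on $M_\nu$, and (a) gives its limit.

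## 5. Examples

**5.1 Policy measure.** Let $T_PM=\mathcal T=L_0^2(P)$, with $A$ the identity. Let $g(u,v)=\int uv\,dQ$, where $Q$ is equivalent to $P$ and $w=dP/dQ$ is bounded above and away from zero. Given $s\in\mathcal T$, put $c=\int sw\,dP\big/\int w\,dP$. Then $(s-c)w\in L^2_0(P)$, and for all $v\in L^2_0(P)$,
$$g\big((s-c)w,v\big)=\int(s-c)v\,dP=\langle s,v\rangle .$$
Hence $A^*s=(s-c)w$, which is the policy gradient formula of [12].

**5.2 Normal mean.** Corollary 7(a) fails without regularity. In the model $N(\theta,1)$ take $\psi=\nu=\theta$ and $\hat\psi_n=\bar X_n$. Let $\hat\nu_n=-\bar X_n$ when $|\bar X_n|\le n^{-1/4}$, and $\hat\nu_n=\bar X_n$ otherwise; this is a variant of Hodges' estimator. Both estimators have the optimal limit $N(0,1)$ at every $\theta$. At $\theta=0$, however, $\Lambda=-1$ while $S=1$.

## 6. Appendix

This section uses only the definitions of Section 3.

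**6.1 Product measures.** Inner products of product functions factor, so the error of a first-order expansion can be computed directly.

**Lemma 9.** *Let $P_t$ have score $s$, and let $E_n$ denote expectation under $P^n_{1/\sqrt n}$. For any statistics $Y_n$ with $|Y_n|\le k$,*
$$\limsup_{n\to\infty}\big|E_nY_n-EY_n-E[Y_n\,\mathbb G_ns]\big|\le k\|s\|^2 .$$

*Proof.* Put $J=\|s\|^2$. Let $r$ and $r_n$ be the root densities of $P$ and $P_{1/\sqrt n}$, with respect to a probability measure $\mu$ dominating all of them. By (2), $\sqrt n(r_n-r)\to sr/2$ in $L^2(\mu)$. Set $\rho_n=\int rr_n$. Since $\int sr^2=0$,
$$n(1-\rho_n)=\frac n2\int(r_n-r)^2\to\frac J8,\qquad \sqrt n\int srr_n\to\frac J2 .$$

In $L^2(\mu^n)$ write $B=r^{\otimes n}$, $D=r_n^{\otimes n}-B$ and $Z=\mathbb G_ns$. We have $\int B^2=1$, $\int ZB^2=0$ and $\int Z^2B^2=J$. By Fubini's theorem,
$$\int D^2=2(1-\rho_n^n)\to2(1-e^{-J/8})\le\frac J4, \tag{4}$$
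$$\int DZB=\rho_n^{n-1}\sqrt n\int srr_n\to\frac J2\,e^{-J/8}. \tag{5}$$
Expanding the square gives
$$\lim_n\int(2D-ZB)^2\le J-2Je^{-J/8}+J\le\frac{J^2}4 . \tag{6}$$

The quantity to be bounded is the integral of $Y_n$ against
$$(B+D)^2-B^2-ZB^2=D^2+(2D-ZB)B .$$
By (4), (6) and Cauchy–Schwarz, the $L^1$ norm of the right side has upper limit at most $J/4+J/2\le J$. $\square$

**6.2 Information bound.** The bound and its case of equality come from the same computation.

**Proposition 10.** *Let the real functional $\varphi$ have influence function $\tilde\varphi$ on $M'$, and let $\hat\varphi_n$ be regular on $M'$ with limit $L$. Then the variance of $L$, possibly infinite, is at least $\|\tilde\varphi\|^2$. If $\int u^2\,dL=\|\tilde\varphi\|^2$, and in particular if $\hat\varphi_n$ is efficient, then*
$$\sqrt n\big(\hat\varphi_n-\varphi(P)\big)=\mathbb G_n\tilde\varphi+o_P(1).$$

*Proof.* Write
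$$U_n=\sqrt n\big(\hat\varphi_n-\varphi(P)\big),\qquad Z_n=\mathbb G_n\tilde\varphi,\qquad \sigma^2=\|\tilde\varphi\|^2,\qquad f_k(u)=k\tanh(u/k).$$

For $h>0$, take a curve in $M'$ with score $h\tilde\varphi$ along which (3) holds. Along it, $\sqrt n(\varphi(P_{1/\sqrt n})-\varphi(P))\to h\sigma^2$. So under $P^n_{1/\sqrt n}$, the law of $U_n$ converges to $L$ shifted by $h\sigma^2$. Apply Lemma 9 to $f_k(U_n)$ and divide by $h$:
$$
\limsup_n\left|\int\frac{f_k(u+h\sigma^2)-f_k(u)}h\,dL(u)-E\big[f_k(U_n)Z_n\big]\right|\le kh\sigma^2 .
$$
The expectation does not depend on $h$, and $0\le f_k'\le1$. Letting $h\downarrow0$ gives, by bounded convergence,
$$\lim_nE\big[f_k(U_n)Z_n\big]=\sigma^2\int f_k'\,dL. \tag{7}$$

As $k\to\infty$, we have $f_k(u)^2\uparrow u^2$ and $f_k'(u)\uparrow1$. Therefore
$$
e_k:=\lim_nE\big(f_k(U_n)-Z_n\big)^2
=\int f_k^2\,dL-2\sigma^2\!\int f_k'\,dL+\sigma^2
\;\xrightarrow[k\to\infty]{}\;\int u^2\,dL-\sigma^2 . \tag{8}
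$$
Since $e_k\ge0$, we get $\int u^2\,dL\ge\sigma^2$. Applying this to the regular estimators $\hat\varphi_n-c/\sqrt n$ gives $\int(u-c)^2\,dL\ge\sigma^2$ for every $c$, which is the variance bound.

If $\int u^2\,dL=\sigma^2$, then $e_k\to0$. For $\epsilon>0$, the portmanteau theorem for closed sets and Markov's inequality give
$$
\limsup_nP^n\big(|U_n-Z_n|\ge2\epsilon\big)\le L\{u:|u-f_k(u)|\ge\epsilon\}+e_k/\epsilon^2 .
$$
Both terms on the right vanish as $k\to\infty$. $\square$

This completes the proof of the main result.

**6.3 Convolution theorem.** The appendix of [12] also proves the joint convolution theorem, for regular parametric models. We did not need it, but it too can be proved without LAN or contiguity. The analytic continuation below is Bickel's idea [1, 13], and approximation by a truncated exponential family is Le Cam's [10]. The shortcut is to check that approximation on a single observation.

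For root densities $q,q'$ of probability measures,
$$
\int\big|(q^{\otimes n})^2-(q'^{\otimes n})^2\big|
\le2\,\|q^{\otimes n}-q'^{\otimes n}\|_{L^2(\mu^n)}
\le2\sqrt n\,\|q-q'\|_{L^2(\mu)} . \tag{9}
$$
The first step is Cauchy–Schwarz. The second is $1-\rho^n\le n(1-\rho)$ with $\rho=\int qq'$.

We also use Vitali's theorem: a locally bounded sequence of entire functions that converges at every real point converges on all of $\mathbb C$ to an entire function.

**Theorem 11** (Hájek). *Let $\varphi:M\to\mathbb R^d$ have influence functions $\tilde\varphi\in\mathcal T^d$ with Gram matrix $\Sigma$. Let $\hat\varphi_n$ be regular with limit $L$, and put $U_n=\sqrt n(\hat\varphi_n-\varphi(P))$. Then there is a law $W$ such that, under $P^n$,*
$$\big(U_n-\mathbb G_n\tilde\varphi,\ \mathbb G_n\tilde\varphi\big)\rightsquigarrow W\otimes N(0,\Sigma).$$
*In particular, $L=W*N(0,\Sigma)$.*

*Proof.* Fix $a\in\mathbb R^d$ and $s\in\mathcal T$. Let $s_n$ be $s\,1_{\{|s|\le n^{1/4}\}}$ minus its mean. Then $s_n\to s$ in $L^2(P)$ and $\sup|s_n|/\sqrt n\to0$. For real $h$, Taylor's formula gives
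$$m_n(h):=\int e^{hs_n/\sqrt n}\,dP=1+\frac{h^2\|s\|^2+o(1)}{2n}.$$
It also shows that the probability measures $dQ_n=e^{hs_n/\sqrt n}\,dP/m_n(h)$ satisfy
$$\sqrt n\Big(\sqrt{dQ_n/dP}-1\Big)\to hs/2\quad\text{in }L^2(P).$$
By (2) and (9), $Q_n^n-P^n_{1/\sqrt n}\to0$ in total variation for every curve with score $hs$.

Consider the entire functions $F_n(z)=E\exp(ia^TU_n+z\,\mathbb G_ns_n)$, and let $\hat L$ be the characteristic function of $L$. For real $h$, regularity now gives
$$
F_n(h)=m_n(h)^n\int e^{ia^TU_n}\,dQ_n^n\to\hat L(a)\exp\Big(ih\langle a^T\tilde\varphi,s\rangle+\tfrac12h^2\|s\|^2\Big).
$$
On $|z|\le K$ we have $|F_n(z)|\le m_n(K)^n+m_n(-K)^n$, which is bounded in $n$. By Vitali's theorem and the identity theorem, the displayed limit also holds at $h=i$. Since $E(\mathbb G_ns_n-\mathbb G_ns)^2\to0$,
$$E\exp\big(ia^TU_n+i\,\mathbb G_ns\big)\to\hat L(a)\exp\Big(-\langle a^T\tilde\varphi,s\rangle-\tfrac12\|s\|^2\Big).$$

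For $b\in\mathbb R^d$, take $s=(b-a)^T\tilde\varphi$:
$$
E\exp\Big(ia^T(U_n-\mathbb G_n\tilde\varphi)+ib^T\mathbb G_n\tilde\varphi\Big)\to\hat L(a)\,e^{a^T\Sigma a/2}\cdot e^{-b^T\Sigma b/2}.
$$
The limit is continuous and factors into a function of $a$ and a function of $b$. Lévy's continuity theorem finishes the proof. $\square$

## References

[1] P. J. Bickel, C. A. J. Klaassen, Y. Ritov and J. A. Wellner. *Efficient and Adaptive Estimation for Semiparametric Models*. Johns Hopkins University Press, 1993.

[2] L. D. Brown. "An information inequality for the Bayes risk under truncated squared error loss". Manuscript, Cornell University, 1992.

[3] E. Gassiat and G. Stoltz. "The van Trees inequality in the spirit of Hájek and Le Cam". *Statistical Science* 39 (2024), 644–653.

[4] M. Gentzkow and J. M. Shapiro. "Measuring the sensitivity of parameter estimates to sample statistics". Working paper, 2015.

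[5] R. D. Gill and B. Y. Levit. "Applications of the van Trees inequality: a Bayesian Cramér–Rao bound". *Bernoulli* 1 (1995), 59–79.

[6] J. Hájek. "A characterization of limiting distributions of regular estimates". *Z. Wahrscheinlichkeitstheorie verw. Gebiete* 14 (1970), 323–330.

[7] I. A. Ibragimov and R. Z. Has'minskii. *Statistical Estimation: Asymptotic Theory*. Springer, 1981.

[8] A. Janssen and V. Ostrovski. "The convolution theorem of Hájek and Le Cam – revisited". arXiv:1309.4984, 2013.

[9] C. A. J. Klaassen. *Semiparametric Statistics and the Spread Inequality*. Lecture notes, arXiv:2312.14728, 2023.

[10] L. Le Cam. "Locally asymptotically normal families of distributions". *University of California Publications in Statistics* 3 (1960), 37–98.

[11] A. J. Lenstra. "Cramér–Rao revisited". *Bernoulli* 11 (2005), 263–282.

[12] Y. Mukhin. "Sensitivity of regular estimators". arXiv:1805.08883, 2018.

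[13] G. G. Roussas. *Contiguity of Probability Measures*. Cambridge University Press, 1972.

[14] A. W. van der Vaart. "On differentiable functionals". *Annals of Statistics* 19 (1991), 178–204. (Source of the adjoint equation $\nabla\psi=A^*\tilde\psi$ in Theorem 5.)

[15] A. W. van der Vaart. *Asymptotic Statistics*. Cambridge University Press, 1998.

[16] T. Wei, Z. Zheng, E. X. Fang and J. Lu. "Hypothesis-disciplined multi-agent automated formalization of asymptotic statistical theory". arXiv:2606.20642, 2026.
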